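# Covariate Effects in Matrix Completion Without a Propensity Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This article studies the covariate effects in the column-space-decomposition model $A_0=X\beta_0+B_0$, where an $n_1\times n_2$ matrix is observed partially and with noise, $X$ holds a fixed number of row covariates, and $B_0$ has rank at most $r$ and is orthogonal to $X$. Each column of $\beta_0$ is known to be estimable at the root-$n_1$ rate when the probabilities of observation are correctly modeled. We ask how many columns need that model. The answer is of order $r\theta^{-1}\log(n_1\theta)$, where $\theta$ is a lower bound on the probabilities, however many columns there are. We construct an estimator that attains the parametric rate on all other columns under arbitrary unknown probabilities, with no condition on incoherence, eigengaps, or factor strength. A lower bound of the same form holds for the $s$th largest column error. When $r$ and $\theta$ are fixed, linear programming gives the root-$n_1$ rate, up to logarithmic factors, on any fixed fraction of the columns below one.

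**KEYWORDS:** Low-rank estimation; Minimax rate; Missing data; Propensity score; Weak factors

## 1. Introduction

The recovery of a low-rank matrix from some of its entries is well understood under uniform sampling, both without noise (Candès and Recht 2009) and with it (Koltchinskii, Lounici, and Tsybakov 2011). In applications the rows often carry covariates, and the effects of those covariates may matter more than the missing entries. An analyst of movie ratings may want to know how the appeal of each movie varies with age among all viewers, including those who did not rate it.

Mao, Chen, and Wong (2019) formalized such effects through the decomposition $A_0=X\beta_0+B_0$ with $X^\top B_0=0$. Their Theorem 2 shows that each column of $\beta_0$ can be estimated at the rate $n_1^{-1/2}$. For a tall matrix, this is much faster than any rate available for $A_0$. The theorem uses inverse probability weighting, and it needs every probability of observation, or propensity, to be estimated with error $O_p(n_1^{-1/2})$. Ma et al. (2025) obtained asymptotic normality for iterative least squares under a logistic propensity model. Agarwal, Choi, and Yuan (2026) and Fouda, Labbe, and Oualkacha (2026) considered richer decompositions.

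There is a reason to expect that the propensity model is essential. The orthogonality defining $\beta_0$ holds over all rows, but not over the rows observed in a given column. A hidden factor can therefore bias every column while being too weak to estimate. For a single column, Robins and Ritov (1997) showed that unrestricted propensities rule out uniformly consistent estimation of a mean.

Several studies relax the assumptions on the sampling mechanism. Wang et al. (2021) and Mehrotra et al. (2026) allow unknown propensities, but bound the error of the completed matrix or of its rows. For column means, which correspond to $X=\mathbf 1$, Abadie et al. (2024) bound the bias by the product of the errors in estimating the propensity and outcome matrices. With the usual completion rates, their root-$n_1$ guarantee requires structured propensities and $n_2\gtrsim n_1^{1/2}$. Closest to our work are Imbens, Kallus, and Mao (2021) and Lei and Ross (2023). They obtain root-$n_1$ estimators of column means without modeling selection, for a fixed factor model that satisfies identifying rank conditions. Those guarantees are not uniform over weak factors, which are known to obstruct inference in related problems (Zhu 2019; Chernozhukov et al. 2023).

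In this article, we ask how many columns of $\beta_0$ lose the fast rate when the propensities are arbitrary and the factors may be weak. Suppose that the propensities are at least $\theta$. We show that the minimax size of the $s$th largest column error is

$$
\sigma\sqrt{\frac{\log(\mathrm e n_2/s)}{n_1\theta}}\;+\;a\,\frac{\log(\mathrm e n_2/s)}{n_1\theta}\;+\;a\exp\{-\Theta(s\theta/r)\},\tag{1}
$$

where $\sigma$ is the noise level and $a$ bounds the entries of $A_0$. The suppressed factors depend on the rank, the design, and the ratio of the average propensities to $\theta$. The first term would be present even if $B_0$ were known and the sampling uniform. The last term is the cost of unknown propensities, and it decays exponentially in $s$. Thus slightly more than $\log n_1$ observations per row give the parametric rate for a typical column, and we show that this condition is necessary.

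Section 2 describes the model, and Section 3 constructs the estimators. Their convergence rates are given in Section 4. Section 5 uses lower bounds to quantify the benefit of knowing the propensities, and Section 6 concludes. All proofs are in the supplementary material that follows.

## 2. Model

Let $Y_{ij}=A_{0,ij}+\epsilon_{ij}$ for $i\le n_1$ and $j\le n_2$. We observe the indicators $W=(\omega_{ij})$, the entries $Y_{ij}$ with $\omega_{ij}=1$, and a nonrandom matrix $X=(x_1,\dots,x_{n_1})^\top\in\mathbb R^{n_1\times m}$ of full column rank. Write $P_X^\perp=I-X(X^\top X)^{-1}X^\top$. Following Mao, Chen, and Wong (2019), we decompose

$$
A_0=X\beta_0+B_0,\qquad \beta_0=(X^\top X)^{-1}X^\top A_0,\qquad B_0=P_X^\perp A_0 .
$$

Let $\|\cdot\|_\infty$ denote the largest absolute entry. For $r\ge1$ and $a>0$, define

$$
\mathcal A=\{A\in\mathbb R^{n_1\times n_2}:\operatorname{rank}(P_X^\perp A)\le r,\ \|A\|_\infty\le a\}.
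$$

The difference of two members of $\mathcal A$ has rank at most $R=2(m+r)$. We assume $n_2\ge R$.

Standardize the covariates as $q_i=(X^\top X/n_1)^{-1/2}x_i$, and put $\kappa=\max_i\|q_i\|\ge1$. The error of an estimator $\beta$ in column $j$ is

$$
e_j=n_1^{-1/2}\|X(\beta_j-\beta_{0j})\| .
$$

Under the design condition of Mao, Chen, and Wong (2019), $\kappa$ is bounded and $e_j\asymp\|\beta_j-\beta_{0j}\|$. If $\beta=(X^\top X)^{-1}X^\top A$, then

$$
e_j=\Big\|\frac1{n_1}\sum_i q_i(A_{ij}-A_{0,ij})\Big\|\le\|A-A_0\|_\infty.\tag{2}
$$

We study the ordered errors $e_{(1)}\ge\dots\ge e_{(n_2)}$. They determine the maximum error, the median error, and the mean squared error (MSE) $n_2^{-1}\sum_je_j^2$. These three summaries turn out to have different rates.

## 3. Estimation

### 3.1. Estimation of $\beta_0$

If the column loadings of $A_0$ were known, we could regress each row's observed entries on them and average the resulting factor scores. This would need no propensities, and it is the device used by Lei and Ross (2023) with estimated loadings. The loadings of a weak factor cannot be estimated. We therefore apply the device to residuals, and require the scores to be nearly orthogonal to $X$ for every choice of trial loadings.

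A *probe* $\pi=(S,t,d,Z)$ consists of a set $S$ of $s\ge R$ columns, a threshold $t\in\{1,\dots,s\}$, weights $d_j\in[0,1]$, and loadings $z_j\in\mathbb R^R$ with $\|z_j\|\le1$, for $j\in S$. Let

$$
G_i=\sum_{j\in S}\omega_{ij}z_jz_j^\top,
$$

and let $G_i\vee t$ be $G_i$ with its eigenvalues below $t$ raised to $t$. For a residual matrix $E$, define the scores and their cross moment with the covariates by

$$
f_i(E)=(G_i\vee t)^{-1}\sum_{j\in S}\omega_{ij}d_jE_{ij}z_j,\qquad M_\pi(E)=\frac1{n_1}\sum_iq_if_i(E)^\top .
$$

Let $N_S$ be the number of observed entries in the columns $S$, and put

$$
L_s=\log(\mathrm en_2/s),\qquad h(S,t)=L_s+R\log\{\mathrm e+\kappa^2N_S/(n_1t)\}.
$$

Our criterion is the seminorm

$$
\Phi(E)=\max_\pi\Big\{\frac{n_1t}{s\,h(S,t)}\Big\}^{1/2}\|M_\pi(E)\|_F,
$$

which involves only the observed entries of $E$. The estimator is

$$
\hat A\in\arg\min_{A\in\mathcal A}\Phi(Y-A),\qquad \hat\beta=(X^\top X)^{-1}X^\top\hat A.\tag{3}
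$$

A minimizer exists because $\mathcal A$ is compact. The only inputs besides the data are the upper bounds $r$ and $a$.

The analysis uses the loadings of the error $\hat A-A_0$, which are among the trial loadings after a reweighting of the columns. The loadings of $A_0$ are never recovered, so their strength plays no role.

### 3.2. Computation by Linear Programming

Problem (3) is not convex. When $m$, $r$, and a lower bound $\theta$ on the propensities are fixed and known, the following estimator uses only linear programs. Fix $\delta\in(0,1)$, and set

$$
s_0=\lceil32R\theta^{-1}\log n_1\rceil,\qquad n_0=\lceil(R+1)s_0/\delta\rceil .
$$

Partition the columns into blocks $T$ with $n_0\le|T|<2n_0$, and treat each block separately. For $I,I'\subset T$, the *cell* $\mathcal C(I,I')$ is the set of rows that are observed throughout $I$ and missing throughout $I'$. For $J\subset T$ and $y\in\mathbb R^{n_1}$, let

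$$
|y|_J=\max_{J\subset I\subset T,\ I'\subset T}\Big\|\frac1{n_1}\sum_{i\in\mathcal C(I,I')}q_iy_i\Big\|_\infty .
$$

This quantity involves only rows that are observed throughout $J$. Write $Y_j$ for a column of $Y$ and $Y_J$ for the submatrix with columns $J$. For every $J,Q\subset T$ with $|J|\le m+r$ and $|T\setminus Q|\le Rs_0$, carry out two steps.

1. For each $j\in Q$, choose $c_j$ to minimize $|Y_j-Y_Jc|_{J\cup\{j\}}$ subject to $\|c\|_1\le2^R$.
2. Choose $U\in[-a,a]^{n_1\times|J|}$ to minimize $\max_{j\in Q}|Y_j-Uc_j|_{\{j\}}$.

Keep the pair $(J,Q)$ with the smallest minimum in Step 2. Set $\tilde\beta_j=(X^\top X)^{-1}X^\top Uc_j$ for $j\in Q$, and $\tilde\beta_j=0$ for $j\in T\setminus Q$. Since $|T|=O(\log n_1)$, the number and the sizes of these linear programs are polynomial in $n_1$ and $n_2$.

## 4. Convergence Rates

We use the following conditions.

**C1.** The errors $\epsilon_{ij}$ are independent of each other and of $W$, and $\mathrm E\exp(x\epsilon_{ij})\le\exp(\sigma^2x^2/2)$ for all real $x$.

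**C2.** $A_0\in\mathcal A$.

**C3.** The $\omega_{ij}$ are independent Bernoulli variables with probabilities $\theta_{ij}\in[\theta,1]$, where $\theta>0$. Moreover, $n_1^{-1}\sum_i\theta_{ij}\le K\theta$ for every $j$.

Condition C1 allows unknown heteroscedastic noise, and also $\sigma=0$. Condition C2 imposes no lower bound on the singular values of $B_0$ and no incoherence. Under C3, the propensities may depend in any way on $X$ and $A_0$, and $\theta$ may tend to zero. The second part of C3 always holds with $K=1/\theta$, and $K$ enters our bound only through

$$
\ell_s=L_s+R\log(\mathrm e\kappa RK).
$$

**Theorem 1.** Assume Conditions C1–C3. For an absolute constant $C$, with probability at least $1-1/n_2$, the estimator (3) satisfies

$$
e_{(s)}\le C\sigma\sqrt{\frac{\ell_s}{n_1\theta}}+Ca\kappa R\Big\{\frac{\ell_s}{n_1\theta}+\exp\Big(-\frac{s\theta}{32R}\Big)\Big\}\quad\text{for all }1\le s\le n_2.\tag{4}
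$$

If C2 is weakened to $\min_{A\in\mathcal A}\|A_0-A\|_\infty\le\eta$, then (4) holds with $\sigma+\eta\sqrt{n_1}$ in place of $\sigma$.

The theorem holds for every aspect ratio. Its root-$n_1$ term is proportional to $\sigma$ alone, whereas the error of inverse probability weighting also scales with the size of $A_0$. The exponential term becomes negligible at

$$
s^*=\lceil16R\theta^{-1}\log(n_1\theta)\rceil .
$$

**Corollary 1.** Assume Conditions C1–C3 and $n_1\theta\ge\log(\mathrm en_2)$. For a constant $C'$ depending only on $(m,r,\kappa,K,a,\sigma)$, with probability at least $1-1/n_2$,

$$
e_{(s)}^2\le\frac{C'L_s}{n_1\theta}\quad\text{for all }s\ge s^*,\qquad\text{and}\qquad\frac1{n_2}\sum_{s\ge s^*}e_{(s)}^2\le\frac{2C'}{n_1\theta}.
$$

Apart from fewer than $s^*$ columns, the errors are thus of the same order as in $n_2$ separate regressions with no hidden factors and no selection bias.

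The last part of Theorem 1 covers nonlinear factor models. Suppose that $A_0$ is bounded and $A_{0,ij}=x_i^\top b_j+\varphi_j(\xi_i)$ with latent $\xi_i\in[-1,1]^p$. Let the $\varphi_j$ be analytic and uniformly bounded on a fixed complex neighborhood of the cube. Polynomial approximation gives $\eta=n_1^{-1/2}$ with $r=O(\log^pn_1)$. Hence the rate $(n_1\theta)^{-1/2}$ holds, up to logarithmic factors, outside $O(\theta^{-1}\log^{p+1}n_1)$ columns.

We next consider the estimator of Section 3.2.

**Theorem 2.** Assume Conditions C1–C3, with $(m,r,a,\sigma,\theta,\delta)$ fixed, $\kappa$ bounded, and $n_0\le n_2\le n_1$. For all large $n_1$, with probability at least $1-1/n_2$, the estimator $\tilde\beta$ satisfies

$$
e_j\le n_1^{-1/2}(\log n_1)^{(R+2)^2}
$$

for all but at most $\delta n_2$ columns.

## 5. Benefits of Propensity Information

If the propensities are known, the estimator $(X^\top X)^{-1}\sum_ix_i\omega_{ij}Y_{ij}/\theta_{ij}$ is unbiased for $\beta_{0j}$. It satisfies

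$$
\mathrm Ee_j^2\le m(\sigma^2+a^2)/(n_1\theta)\quad\text{for every }j.\tag{5}
$$

We now show what is lost without this knowledge. In this section the errors are $N(0,\sigma^2)$, and the design $X$ is arbitrary unless specified. Infima are over all estimators, and suprema are over all $A_0$ and $(\theta_{ij})$ that satisfy C2 and C3.

**Theorem 3.** Let $\theta\le1/2$, $K\ge5$, and $n_1\theta\ge\log n_2$. There is $c>0$, depending only on $\kappa$, such that for all $1\le s\le n_2/8$,

$$
\inf\sup\ \mathrm P\left[e_{(s)}\ge c\min\left\{a,\ \sigma\sqrt{\frac{L_s}{n_1\theta}}+\frac{aL_s}{n_1\theta}+a\exp\Big(-\frac{9s\theta}{r}\Big)\right\}\right]\ge\frac38 .
$$

Theorems 1 and 3 give (1). In particular, take $s=\lfloor r\log(n_1\theta)/(36\theta)\rfloor$, provided that it lies in the permitted range. In the worst case, every estimator then has $s$ columns with error at least of order $(n_1\theta)^{-1/4}$. For fixed $m$, this number agrees with $s^*$ up to a constant factor.

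**Corollary 2.** Fix $m$, $r$, $a$, $\sigma>0$, and $K\ge5$. Let $\kappa$ be bounded, $\theta\le1/2$, $n_1\theta\ge\log(\mathrm en_2)$, and $n_2\to\infty$.

(i) Let $j^\star$ be a uniformly random column, independent of the data. An estimator with $e_{j^\star}=O_p\{(n_1\theta)^{-1/2}\}$, uniformly under C2 and C3, exists if and only if $n_2\theta/\log(n_1\theta)\to\infty$.

(ii) If $n_2\theta\ge16$, the minimax rate in probability for the MSE is $1/\{\theta\min(n_1,n_2)\}$.

Part (ii) and (5) show that, for a tall matrix, unknown propensities inflate the MSE by a factor of order $n_1/n_2$. Judged by the MSE, the fast convergence of the covariate part found by Mao, Chen, and Wong (2019) disappears. Corollary 1 shows that fewer than $s^*$ columns account for this entire loss.

The construction behind the exponential term uses factors that load on few columns. One might hope that incoherence would restore the parametric rate for every column. It does not.

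**Theorem 4.** Let $X=\mathbf 1$, $\theta\le1/2$, $K\ge2$, $\theta\min(n_1,n_2)\ge1$, and $n_1\ge288$. Restrict the supremum to $B_0=uv^\top$ with $|v_1|=\dots=|v_{n_2}|$ and $\max_i|u_i|\le2\min_i|u_i|$. For an absolute constant $c>0$, the error in the first column satisfies

$$
\inf\sup\ \mathrm P\big[e_1\ge c\min\{a,\ \sigma(n_1n_2\theta^2)^{-1/4}\}\big]\ge1/4 .
$$

For example, let $\theta$ be fixed and $n_2\asymp\log^2n_1$. A typical column can be estimated at the rate $n_1^{-1/2}$. A column named in advance cannot be estimated uniformly faster than $n_1^{-1/4}(\log n_1)^{-1/2}$, even if $B_0$ is incoherent and of rank one.

## 6. Concluding Remarks

For estimating covariate effects, low rank replaces a propensity model on all but order $r\theta^{-1}\log(n_1\theta)$ columns. A propensity model remains valuable when a particular column is of interest, because our estimators do not reveal which columns are exceptional.

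We have not determined the constant in the exponent of (1), or the optimal dependence of its first two terms on $r$ and $K$. Our results are theoretical. We know no efficient algorithm for (3), and the running time of $\tilde\beta$ is a polynomial of high degree. A practical estimator with the guarantee of Theorem 1 remains to be found.

## Supplementary Material

### S1. Three Lemmas

In Sections S1 and S2, $C$ denotes an absolute constant that may change from line to line. Our union bounds use two facts: there are at most $\exp(sL_s)$ sets of $s$ columns, and $sL_s\ge\max\{s,\log(\mathrm en_2)\}$.

The first lemma is a variant of the coherence-reducing reweighting of Cohen et al. (2015), and is related to the transform of Forster (2002). We prove the form that we need.

**Lemma 1.** Let $\Delta\in\mathbb R^{n_1\times s}$ have rank at most $R$. There are weights $d_j\in[0,1]$ with $\sum_jd_j^2\ge s/2$, an integer $\rho\le R$, and vectors $u_i,z_j\in\mathbb R^\rho$ such that $d_j\Delta_{ij}=u_i^\top z_j$ and

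$$
\|z_j\|\le1,\qquad\sum_jz_jz_j^\top=\frac{s}{2R}I_\rho.\tag{S1}
$$

*Proof.* Write $\Delta=UV^\top$, where $V\in\mathbb R^{s\times R}$ has rows $v_j^\top$, and put $\lambda=s/(2R)$. For $\nu>0$, consider the function

$$
\lambda\log\det P-\sum_j\log(1+v_j^\top Pv_j)-\nu\operatorname{tr}P
$$

of a positive definite matrix $P$. It tends to $-\infty$ at the boundary and at infinity, so it has a maximizer. There,

$$
\lambda P^{-1}=V^\top D^2V+\nu I,\qquad D=\operatorname{diag}(d_j),\qquad d_j=(1+v_j^\top Pv_j)^{-1/2}.
$$

The matrix $H=DV(V^\top D^2V+\nu I)^{-1}V^\top D$ therefore satisfies

$$
0\preceq H\preceq I,\quad \operatorname{tr}H\le R,\quad H_{jj}=(1-d_j^2)/\lambda,\quad\|(I-H)DV\|\le\sqrt\nu/2 .
$$

In particular, $\sum_j(1-d_j^2)\le\lambda R=s/2$.

Let $\nu\to0$ along a sequence on which $D$ and $H$ converge. In the limit, $HDV=DV$. Hence $H\succeq\Pi$, where $\Pi$ is the projection onto the column space of $DV$, and so $\Pi_{jj}\le1/\lambda$. Let $Z$ be $\sqrt\lambda$ times an orthonormal basis matrix of this space. Its rows satisfy (S1), and each row of $\Delta D$ has the form $(Zu_i)^\top$. ∎

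Write $t_s=s\theta/(32R)$.

**Lemma 2.** Under C3, the following holds with probability at least $1-1/(3n_2)$. For every set $S$ of $s$ columns with $t_s\ge1$, every $1\le\rho\le R$, and every $(z_j)_{j\in S}$ satisfying (S1),

$$
\#\{i:\lambda_{\min}(G_i)<2t_s\}\le2n_1R\,\mathrm e^{-t_s}+CR\ell_s/\theta .
$$

*Proof.* Deleting observations can only decrease $G_i$. By coupling, we may therefore assume that $\theta_{ij}=\theta$ for all $i,j$.

Fix $S$ and $\rho$. In the norm $\max_j\|z_j\|$, the arrays satisfying (S1) contain a $(32R)^{-1/2}$-net of size at most $(1+2\sqrt{32R})^{sR}$. Call row $i$ *deficient* for a net point $Z'$ if

$$
\lambda_{\min}\{G_i(Z')\}\le8t_s\quad\text{or}\quad\sum_{j\in S}\omega_{ij}>2s\theta .
$$

We use the matrix Chernoff inequality (Tropp 2012, Theorem 1.1). If a sum of independent $\rho\times\rho$ matrices between $0$ and $I$ has mean $\mu I$, its smallest eigenvalue is at most $\mu/2$ with probability at most $\rho\,\mathrm e^{-\mu/8}$. Here $\mu=16t_s$. Together with the scalar Chernoff bound, this shows that a row is deficient with probability at most $R\mathrm e^{-2t_s}+\mathrm e^{-s\theta/3}\le2R\mathrm e^{-2t_s}$.

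The rows are independent, so the number $N$ of deficient rows satisfies $\mathrm E\exp(t_sN)\le\exp(2n_1R\mathrm e^{-t_s})$. As $t_s\ge1$,

$$
\mathrm P(N>2n_1R\mathrm e^{-t_s}+x/t_s)\le\mathrm e^{-x}.
$$

Take $x=Cs\ell_s$ and apply a union bound over $s$, $S$, $\rho$, and the net.

Finally, let $Z$ satisfy (S1), let $Z'$ be a nearest net point, and write $W_i=\operatorname{diag}(\omega_{ij})_{j\in S}$. If row $i$ is not deficient for $Z'$, then $\|W_i(Z-Z')\|_F^2\le2s\theta/(32R)=2t_s$. Thus $\sigma_{\min}(W_iZ)\ge\sqrt{8t_s}-\sqrt{2t_s}=\sqrt{2t_s}$. ∎

**Lemma 3.** Under C1, $\Phi(\epsilon)\le C\sigma$ with probability at least $1-1/(3n_2)$.

*Proof.* Condition on $W$. Since $\|M_\pi(\epsilon)\|_F$ is convex in $d$, it suffices to consider $d\in\{0,1\}^S$. Fix $(S,t,d)$, and let $\psi(N)=N(N^\top N\vee t)^{-1}$. Then

$$
\|M_\pi(\epsilon)\|_F=\max_{\Gamma\in\mathbb R^{m\times R},\,\|\Gamma\|_F\le1}\ \sum_iw_i^\top\epsilon_{iS},\qquad w_i=\frac1{n_1}D\,\psi(W_iZ)\,\Gamma^\top q_i.\tag{S2}
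$$

The map $\psi$ applies $x\mapsto x/\max(x^2,t)$ to the singular values. This odd function is bounded by $t^{-1/2}$ and is $t^{-1}$-Lipschitz. A Lipschitz function of symmetric matrices has the same Lipschitz constant in the Frobenius norm, as an expansion in the two eigenbases shows. Applying this to symmetric dilations gives $\|\psi(N)-\psi(N')\|_F\le t^{-1}\|N-N'\|_F$.

Put $\zeta=(n_1t)^{-1/2}$ and $b^2=\kappa^2N_S/(n_1t)$. Since $\sum_iq_iq_i^\top=n_1I$, the stacked vector $w=(w_i)$ satisfies $\|w\|\le\zeta$ and

$$
\|w(Z,\Gamma)-w(Z',\Gamma')\|\le\zeta\big\{\|\Gamma-\Gamma'\|_F+b\max_j\|z_j-z_j'\|\big\}.
$$

The set of these vectors contains zero. Because $m\le s$, its covering number at radius $x\zeta$ is $\mathcal N(x)\le\{5(1+b)/x\}^{2sR}$ for $0<x\le1$. Dudley's inequality (Vershynin 2018, Theorem 8.1.6) gives, with probability at least $1-2\mathrm e^{-u}$,

$$
\max_Z\|M_\pi(\epsilon)\|_F\le C\sigma\zeta\Big\{\int_0^1\sqrt{\log\mathcal N(x)}\,dx+\sqrt u\Big\}\le C\sigma\zeta\sqrt{sR\log(\mathrm e+b^2)+u}.
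$$

Take $u=CsL_s$ and apply a union bound over $s$, $S$, $t$, and $d$. ∎

### S2. Proofs of Theorem 1 and Corollary 1

Under C3, $\mathrm E\exp(N_S)\le\exp(2n_1sK\theta)$. Hence, with probability at least $1-1/(3n_2)$,

$$
N_S\le2n_1sK\theta+4sL_s\quad\text{for all }S.\tag{S3}
$$

We work on the event where (S3) and the conclusions of Lemmas 2 and 3 hold. Let $\Delta=\hat A-A_0$. By the definition of $\hat A$,

$$
\Phi(\Delta)\le\Phi(Y-\hat A)+\Phi(Y-A_0)\le2\Phi(\epsilon)\le C\sigma .
$$

Fix $s$. Since $e_j\le2a$, we may assume that $t_s\ge1$ and $\ell_s\le n_1\theta$. Let $S$ consist of the $s$ columns with the largest errors, and apply Lemma 1 to these columns of $\Delta$. Put $M^*=n_1^{-1}\sum_iq_iu_i^\top$. By (2), $d_je_j=\|M^*z_j\|$, so

$$
\frac s2\,e_{(s)}^2\le\sum_{j\in S}d_j^2e_j^2=\frac{s}{2R}\|M^*\|_F^2.\tag{S4}
$$

If $\rho=0$, this finishes the argument.

Otherwise, pad $u_i$ and $z_j$ with zeros to length $R$, and take the probe $\pi=(S,t,d,Z)$ with $t=\lfloor2t_s\rfloor\ge t_s$. By (S3), $N_S/(n_1t)\le32R(2K+4)$. Thus $h(S,t)\le C\ell_s$, and

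$$
\|M_\pi(\Delta)\|_F\le C\sigma\sqrt{R\ell_s/(n_1\theta)}.\tag{S5}
$$

For this probe, $f_i(\Delta)=(G_i\vee t)^{-1}G_iu_i$. This equals $u_i$ unless row $i$ is among those counted in Lemma 2. For every row,

$$
\|f_i(\Delta)-u_i\|^2\le\|u_i\|^2=\frac{2R}s\sum_{j\in S}d_j^2\Delta_{ij}^2\le8Ra^2 .
$$

Consequently,

$$
\|M^*-M_\pi(\Delta)\|_F\le\sqrt{8R}\,a\kappa\big\{2R\mathrm e^{-t_s}+CR\ell_s/(n_1\theta)\big\}.
$$

Combining this with (S4) and (S5) proves (4).

Now suppose that $\|A_0-A^*\|_\infty\le\eta$ for some $A^*\in\mathcal A$. The representation (S2) and the bound $\|w\|\le\zeta$ give $\|M_\pi(A_0-A^*)\|_F\le\zeta\eta\sqrt{n_1s}$ for every probe. Hence $\Phi(Y-A^*)\le C\sigma+\eta\sqrt{n_1}$, and the preceding argument applies to $\hat A-A^*$. By (2), changing the target from $A^*$ to $A_0$ adds at most $\eta$ to each error. This is absorbed in the first term of the bound. ∎

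For Corollary 1, note that $\exp(-t_s)\le(n_1\theta)^{-1/2}$ when $s\ge s^*$. The claims follow from (4), since $1\le L_s\le n_1\theta$ and $\sum_sL_s\le2n_2$. ∎

### S3. Proof of Theorem 2

Here constants may depend on the quantities held fixed in the theorem, and $n_1$ is large. Put

$$
\tau=n_1^{-1/2}\log n_1,\qquad\Lambda=(\log n_1)^{R+1},\qquad\|y\|_J=\max(|y|_J,\ \tau\|y\|_\infty).
$$

There are $n_1^{O(1)}$ cells. Given $W$, each coordinate of $n_1^{-1}\sum_{i\in\mathcal C}q_i\epsilon_{ij}$ is sub-Gaussian with variance proxy $\sigma^2/n_1$. So $|\epsilon_j|_\emptyset\le\tau$ for all columns with probability at least $1-1/(2n_1)$. We work on this event and on that of Lemma 2, applied with $K=1/\theta$. Fix a block $T$.

Given a subspace $\mathcal U\subset\mathbb R^{n_1}$ and $J\subset T$, call $j\in T$ *regular* for $(\mathcal U,J)$ if

$$
\|y\|_J\le\Lambda\|y\|_{J\cup\{j\}}\quad\text{for all }y\in\mathcal U .
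$$

**Lemma 4.** For every $J\subset T$ and every $\mathcal U$ of dimension at most $R$, fewer than $s_0$ columns of $T$ fail to be regular.

*Proof.* Otherwise, there are a set $S$ of size $s_0$ and vectors $y_j\in\mathcal U$ such that $\|y_j\|_{J\cup\{j\}}=1$ and $\|y_j\|_J>\Lambda$ for $j\in S$. Apply Lemma 1 to the matrix with columns $y_j$, and choose $j_0$ with $d_{j_0}^2\ge1/2$. Since $y_{j_0}\ne0$, we have $\rho\ge1$.

Let $\gamma=\theta/(16R)$. For each row, try to form a list $j_1,\dots,j_\rho$ as follows. Take $j_k$ to be the first observed column $j\in S$ for which $z_j$ has squared distance at least $\gamma$ from the span of $z_{j_1},\dots,z_{j_{k-1}}$.

The list can be completed whenever $\lambda_{\min}(G_i)\ge2t_{s_0}=s_0\gamma$. Indeed, a unit vector $v$ orthogonal to the current span then satisfies $\sum_{j\in S}\omega_{ij}(v^\top z_j)^2\ge s_0\gamma$. By Lemma 2, only $O(\log n_1)$ rows have no complete list.

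The rows that produce a given complete list form a cell: the listed columns are observed, and the eligible columns passed over at each step are missing. There are at most $s_0^R$ such cells, and they are disjoint. For each list, $|\det(z_{j_1},\dots,z_{j_\rho})|\ge\gamma^{R/2}$. Cramer's rule and Hadamard's inequality give $z_{j_0}=\sum_k\alpha_kz_{j_k}$ with $|\alpha_k|\le\gamma^{-R/2}$. Hence

$$
d_{j_0}y_{j_0}=\sum_k\alpha_kd_{j_k}y_{j_k}.
$$

Take any cell $\mathcal C(I,I')$ with $I\supset J$, and split it according to the lists. Each piece with a complete list is a cell that enters the definition of $|y_{j_k}|_{J\cup\{j_k\}}$ for every $k$. Summing over these pieces and the remaining rows gives

$$
|y_{j_0}|_J\le\sqrt2\,s_0^RR\gamma^{-R/2}+O\{\log n_1/(n_1\tau)\}<\Lambda .
$$

As $\tau\|y_{j_0}\|_\infty\le1$, this contradicts $\|y_{j_0}\|_J>\Lambda$. ∎

We first show that some pair $(J,Q)$ has a small minimum in Step 2. Let $\mathcal U$ be the column space of $A_0$, write $A_j$ for its $j$th column, and set $J_0=\emptyset$. Given $J_0,\dots,J_k$, let $Q_k$ contain the columns that are regular for each of $(\mathcal U,J_0),\dots,(\mathcal U,J_k)$. Stop if $A_j$ lies in the span of $A_{J_k}$ for every $j\in Q_k$. Otherwise, choose $j_{k+1}\in Q_k$ with $A_{j_{k+1}}$ farthest from that span, and set $J_{k+1}=J_k\cup\{j_{k+1}\}$.

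The process stops at some $k\le m+r\le R-1$. Put $J=J_k$ and $Q=Q_k$. Lemma 4 gives $|T\setminus Q|\le Rs_0$. Applying regularity $k+1$ times gives

$$
\|y\|_\emptyset\le\Lambda^R\|y\|_{J\cup\{j\}}\qquad(y\in\mathcal U,\ j\in Q).\tag{S6}
$$

For $j\in Q$, write $A_j=\sum_lc^*_lA_{j_l}$. Let $v_l$ be the Gram–Schmidt residual of $A_{j_l}$. The greedy choice ensures that $|v_l^\top A_{j'}|\le\|v_l\|^2$ for all $j'\in Q_{l-1}$. Taking inner products with $v_l$ gives $|c^*_l|\le1+\sum_{l'>l}|c^*_{l'}|$, so $\|c^*\|_1\le2^R$.

Thus $c^*$ is feasible in Step 1, with value at most $(1+2^R)\tau$. The minimizer $c_j$ therefore satisfies $\|A_j-A_Jc_j\|_{J\cup\{j\}}\le C\tau$. By (S6), the choice $U=A_J$ has value at most $C\Lambda^R\tau$ in Step 2.

Now consider the pair actually selected, with its own $Q$, $U$, and $c_j$. Its value is no larger, so the vectors $y_j=Uc_j-A_j$ satisfy $\|y_j\|_{\{j\}}\le C\Lambda^R\tau$ for $j\in Q$. They span a space of dimension at most $R$. Applying Lemma 4 to this space and the empty set gives

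$$
e_j\le\sqrt m\,|y_j|_\emptyset\le C\Lambda^{R+1}\tau\le n_1^{-1/2}(\log n_1)^{(R+2)^2}
$$

for all but at most $s_0$ columns of $Q$. At most $(R+1)s_0\le\delta|T|$ columns of each block are lost. ∎

### S4. Proofs of Theorem 3 and Corollary 2

Let $g_i$ be the first coordinate of $q_i$. Then $n_1^{-1}\sum_ig_i^2=1$ and $|g_i|\le\kappa$, so $n_1^{-1}\sum_i|g_i|\ge1/\kappa$. The quantity $\mu_j=n_1^{-1}\sum_ig_iA_{0,ij}$ is the first coordinate of $(X^\top X/n_1)^{1/2}\beta_{0j}$. Any estimator of $\beta_0$ thus gives estimators $\hat\mu_j$ with $e_j\ge|\hat\mu_j-\mu_j|$. It suffices to prove the bound for each of the three terms separately.

*The first two terms.* Let $\theta_{ij}=\theta$. Let the columns of $A_0$ be $\xi_jv$, where $\|v\|_\infty\le a$ and the $\xi_j$ are independent uniform signs. Let $p$ be the Bayes error for one sign.

Given the data, the signs are independent, and the posterior of $\xi_j$ depends only on column $j$. For any decision rule, the number of wrong signs therefore stochastically dominates a $\mathrm{Binomial}(n_2,p)$ variable. If $p\ge s/n_2$, this variable is at least $s$ with probability at least $1/2$. In that case,

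$$
\mathrm P\{e_{(s)}\ge|g^\top v|/n_1\}\ge1/2 .
$$

For the first term, we may assume $\sigma>0$. Take $v=\alpha g$ with

$$
\alpha=\min\big[a/\kappa,\ \sigma\{\log(n_2/(4s))/(2n_1\theta)\}^{1/2}\big].
$$

The Kullback–Leibler divergence between the two laws of a column is $\mathrm{KL}=2n_1\theta\alpha^2/\sigma^2$. The inequality $p\ge\exp(-\mathrm{KL})/4$ (Tsybakov 2009, Lemma 2.6) gives $p\ge s/n_2$, and $g^\top v/n_1=\alpha$.

For the second term, let $k=\min\{n_1,\lfloor\theta^{-1}\log_4(n_2/(2s))\rfloor\}\ge1$. Put $v_i=a\operatorname{sign}(g_i)$ on the $k$ rows with the largest $|g_i|$, and $v_i=0$ elsewhere. Then

$$
p\ge(1-\theta)^k/2\ge4^{-k\theta}/2\ge s/n_2,\qquad g^\top v/n_1\ge ak/(\kappa n_1).
$$

Both logarithms used here are comparable to $L_s$, because $s\le n_2/8$.

*The exponential term.* Put $p_0=\exp(-9s\theta/r)/3$. If $n_1p_0<64\kappa^2$, the lower bound $a/(\kappa n_1)$ just obtained is sufficient. Assume the contrary.

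Split $4s$ columns into at most $r$ blocks, each of size at most $\lceil4s/r\rceil$. On these columns, draw independent variables $F_{ij}\sim\mathrm{Bernoulli}\{\theta/(1+\theta)\}$. Draw also an independent uniform sign $\xi$. For $j$ in block $l$, set

$$
\theta_{ij}=\theta+(1-\theta)F_{ij},\qquad A_{0,ij}=a\,\xi\operatorname{sign}(g_i)\,u_{il},\qquad u_{il}=\prod_{j'\in\text{block }l}(-1)^{F_{ij'}} .
$$

On all other columns, set $\theta_{ij}=\theta$ and $A_{0,ij}=0$. Then $A_0\in\mathcal A$. Since $\mathrm P(\sum_iF_{ij}>4n_1\theta)\le\exp(-2n_1\theta)$, Condition C3 fails with prior probability at most $4s/n_2^2\le1/16$.

The construction is chosen so that

$$
\mathrm P(F_{ij}=0,\ \omega_{ij}=1)=\mathrm P(F_{ij}=1,\ \omega_{ij}=1)=\theta/(1+\theta).
$$

Given $W$, the $F_{ij}$ are therefore independent fair bits on the observed entries, and zero on the missing entries. It follows that $u_{il}$ is a uniform sign if row $i$ has an observation in block $l$, and that $u_{il}=1$ otherwise.

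Let $\mathcal F$ be generated by $W$, the errors, and the products $\xi u_{il}$ for those pairs $(i,l)$ that have an observation. Then $\mathcal F$ determines the data and is independent of $\xi$. For $j$ in block $l$,

$$
\mu_j=\mu_j^0+\xi V_l,\qquad V_l=\frac a{n_1}\sum_i|g_i|\,\mathbf 1\{\text{row }i\text{ has no observation in block }l\},
$$

where $\mu_j^0$ and $V_l$ are $\mathcal F$-measurable.

The indicators in $V_l$ are independent. Their common mean $p_l$ satisfies

$$
p_l\ge\Big(\frac{1-\theta}{1+\theta}\Big)^{4s/r+1}\ge9^{-\theta(4s/r+1)}\ge p_0 .
$$

Since $\mathrm EV_l\ge ap_l/\kappa$ and $\operatorname{var}(V_l)\le a^2p_l/n_1$, Chebyshev's inequality gives $\mathrm P\{V_l<ap_0/(2\kappa)\}\le1/16$. By Markov's inequality, with probability at least $7/8$, at least $2s$ columns lie in blocks with $V_l\ge ap_0/(2\kappa)$.

Condition on $\mathcal F$, and suppose that this event occurs. Each of these columns has $|\hat\mu_j-\mu_j|\ge V_l$ for at least one value of $\xi$. So one of the two values makes at least $s$ errors this large. Hence $e_{(s)}\ge ap_0/(2\kappa)$ with probability at least $7/16$ under the prior. Removing the event that C3 fails leaves $3/8$. ∎

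For Corollary 2(i), suppose first that $n_2\theta/\log(n_1\theta)\to\infty$. For each $\delta\in(0,1)$, eventually $\lceil\delta n_2\rceil\ge s^*$. Corollary 1 then gives

$$
\mathrm P\{n_1\theta e_{j^\star}^2>C'\log(\mathrm e/\delta)\}\le\delta+1/n_2 .
$$

Conversely, suppose that $n_2\theta\le M\log(n_1\theta)$ along a subsequence. Apply Theorem 3 with $s=\lfloor\delta n_2\rfloor$ and $\delta=\min\{1/8,\ r/(36M)\}$. In the worst case, $e_{j^\star}\ge c(n_1\theta)^{-1/4}$ with probability at least $3s/(8n_2)$, which tends to $3\delta/8$.

For part (ii), the upper bound follows by summing the squares of (4). The lower bound follows from $\sum_je_j^2\ge se_{(s)}^2$ and Theorem 3, with $s=\lceil1/\theta\rceil$ and with $s=\lfloor n_2/8\rfloor$. ∎

### S5. Proof of Theorem 4

Assume $\sigma>0$, and let $b=c_0\min\{a,\sigma(n_1n_2\theta^2)^{-1/4}\}$ for a small absolute constant $c_0$. Draw independent uniform signs $u_i$ and $\xi$. Set

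$$
A_{0,i1}=\xi b(u_i-1/3),\qquad A_{0,ij}=bu_i\quad(j\ge2).
$$

Let $\theta_{i1}=2\theta$ when $u_i=1$, and let every other propensity equal $\theta$. With probability at least $7/8$, the average $\bar u$ satisfies $|\bar u|\le1/6$. On this event, $B_0=b(u-\bar u\mathbf 1)(\xi,1,\dots,1)$ has the required form, and $-\xi\beta_{01}\ge b/6$.

Given $\xi$, the rows of the data are independent. Denote their joint law by $P_\xi$. Let $P_0$ be the law obtained by replacing the observed values in column 1 with independent $N(0,\sigma^2)$ variables. This law does not depend on $\xi$.

Consider one row with $\omega_{i1}=1$, and let $O$ be its data outside column 1. Given $\omega_{i1}=1$, the variable $w=u_i-1/3$ has mean zero. Write $\mu(O)=\mathrm E(w\mid O,\omega_{i1}=1)$. Pinsker's inequality bounds its second moment by twice a mutual information:

$$
\mathrm E\{\mu(O)^2\mid\omega_{i1}=1\}\le2I(u_i;O\mid\omega_{i1}=1)\le n_2\theta b^2/\sigma^2 .
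$$

The last step bounds the information by the mean divergence of the law of $O$ given $u_i$ from its law under pure noise.

Let $w,w'$ be independent draws from the posterior of $w$. The $\chi^2$-divergence of the conditional law of $Y_{i1}$ from $N(0,\sigma^2)$ is

$$
\mathrm E\exp(b^2ww'/\sigma^2)-1\le b^2\mu(O)^2/\sigma^2+Cb^4/\sigma^4,
$$

because $b\le\sigma$. By the chain rule, $\mathrm{KL}(P_\xi,P_0)\le Cn_1n_2\theta^2b^4/\sigma^4\le Cc_0^4$. For small $c_0$, the total variation distance between $P_1$ and $P_{-1}$ is at most $1/4$. Every test of $\xi$ then errs with probability at least $3/8$. Removing the event $|\bar u|>1/6$ gives $e_1\ge b/6$ with probability at least $1/4$. ∎

## References

Abadie, A., Agarwal, A., Dwivedi, R., and Shah, A. (2024), "Doubly Robust Inference in Causal Latent Factor Models," arXiv:2402.11652.

Agarwal, A., Choi, J., and Yuan, M. (2026), "Flexible Matrix Estimation with Side Information," arXiv:2603.24833.

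Candès, E. J., and Recht, B. (2009), "Exact Matrix Completion via Convex Optimization," *Foundations of Computational Mathematics*, 9, 717–772.

Chernozhukov, V., Hansen, C., Liao, Y., and Zhu, Y. (2023), "Inference for Low-Rank Models," *The Annals of Statistics*, 51, 1309–1330.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R., and Sidford, A. (2015), "Uniform Sampling for Matrix Approximation," in *Innovations in Theoretical Computer Science*, pp. 181–190.

Forster, J. (2002), "A Linear Lower Bound on the Unbounded Error Probabilistic Communication Complexity," *Journal of Computer and System Sciences*, 65, 612–625.

Fouda, K., Labbe, A., and Oualkacha, K. (2026), "Incomplete Matrix Regression," arXiv:2606.26325.

Imbens, G., Kallus, N., and Mao, X. (2021), "Controlling for Unmeasured Confounding in Panel Data Using Minimal Bridge Functions: From Two-Way Fixed Effects to Factor Models," arXiv:2108.03849.

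Koltchinskii, V., Lounici, K., and Tsybakov, A. B. (2011), "Nuclear-Norm Penalization and Optimal Rates for Noisy Low-Rank Matrix Completion," *The Annals of Statistics*, 39, 2302–2329.

Lei, L., and Ross, B. (2023), "Estimating Counterfactual Matrix Means with Short Panel Data," arXiv:2312.07520 (revised 2026).

Ma, S., Niu, P.-Y., Zhang, Y., and Zhu, Y. (2025), "Statistical Inference for Noisy Matrix Completion Incorporating Auxiliary Information," *Journal of the American Statistical Association*, 120, 343–355.

Mao, X., Chen, S. X., and Wong, R. K. W. (2019), "Matrix Completion With Covariate Information," *Journal of the American Statistical Association*, 114, 198–210.

Mehrotra, A., Tran, P., Vu, V. H., and Zampetakis, M. (2026), "Improved Guarantees for Heterogeneous Treatment-Effect Estimation via Matrix Completion," arXiv:2605.30319.

Robins, J. M., and Ritov, Y. (1997), "Toward a Curse of Dimensionality Appropriate (CODA) Asymptotic Theory for Semi-Parametric Models," *Statistics in Medicine*, 16, 285–319.

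Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge: Cambridge University Press.

Wang, J., Wong, R. K. W., Mao, X., and Chan, K. C. G. (2021), "Matrix Completion with Model-free Weighting," arXiv:2106.05850.

Zhu, Y. (2019), "How Well Can We Learn Large Factor Models Without Assuming Strong Factors?" arXiv:1910.10382.
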